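\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\bth}{{\bm\theta}}
\newcommand{\mb}{\mathbf}
\begin{document}

\title{Memory--Accuracy Tradeoff in Estimation of Eigenvalues of Large Dimensional Precision Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how accurately the eigenvalues of a precision matrix can be estimated with $s$ bits of memory. An algorithm reads $K$ independent Gaussian observations of dimension $N$ once, $N/K$ tends to a positive constant, the spectrum stays in a fixed positive interval, and the eigenvectors are unknown. For a fixed number $L\geqslant3$ of distinct eigenvalues, bounded away from each other and with known multiplicities proportional to $N$, we prove that the minimax mean square error is $\min\{1,N^{L-2}/s^{L-1}\}+1/s+1/N^2$ up to logarithmic factors. Consistency therefore begins at about $N^{1-1/(L-1)}$ bits. For every $L\geqslant2$, the $1/K$ accuracy of the random matrix estimators requires order $N^2$ bits. For arbitrary spectra and $N^\alpha$ bits, $1/2<\alpha<1$, we show that finitely many spectral moments govern which spectra can be told apart. This gives the error exponent for unknown multiplicities. When $1/(1-\alpha)$ is not an integer, it also gives the exact limiting minimax error for every continuous linear spectral functional, including the normalized trace of the precision matrix. The lower bounds place no restriction on computation.
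\end{abstract}

\begin{IEEEkeywords}
Precision matrix, eigenvalue estimation, G-estimation, streaming algorithms, minimax lower bounds
\end{IEEEkeywords}

\section{Introduction}
Adaptive filters and detectors are built from the precision matrix, and its eigenvalues describe the power levels of the noise and interference. When the dimension $N$ is comparable to the sample size $K$, the eigenvalues of the sample covariance matrix (SCM) are inconsistent and have to be corrected.

For a spectrum made of $L$ distinct values with large multiplicities, random matrix theory supplies several corrections, known as G-estimators. Mestre \cite{Mestre} obtained one by contour integration under a spectral separation condition, and Yao \textit{et al.} \cite{YCND} showed that its fluctuations have order $1/K$. The moment method of \cite{YKN} needs neither separation nor known multiplicities. Recently, Zhou, Xie and Chen \cite{ZXC} found a closed-form estimator of the precision eigenvalues, again with fluctuations of order $1/K$. A main argument in its favor is its low computational cost.

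All these estimators start from the SCM, so they hold about $N^2$ numbers in order to report $L$ of them. It is not clear that this is necessary. If the eigenvectors were known, $L$ running sums would give accuracy $1/K$ with $O(\log N)$ bits, and none of the above eigenvalue estimators uses the sample eigenvectors. The search for inexpensive estimators in \cite{ZXC} thus leads to a basic question: what accuracy is possible when the SCM cannot be stored?

Spectral moments have been studied in the literature on data streams. Li, Nguyen and Woodruff \cite{LNW} estimated them by sums over cycles, an idea that Kong and Valiant \cite{KV} developed for population spectra. Braverman \textit{et al.} \cite{BCK} estimated the $p$th moment of a given matrix by a product of sketches, using order $N^{1-1/(p-1)}$ words and several passes. Li and Woodruff \cite{LW} proved nearly linear memory lower bounds for many nonpolynomial spectral sums. The lower bounds in this literature concern linear sketches or specially constructed inputs, and do not cover Gaussian samples. For random data, there are memory-efficient algorithms for principal components \cite{MCJ}, and lower bounds for hidden structures such as sparse correlations and non-Gaussian components \cite{DS,GHPS,MST}. We are not aware of an earlier memory lower bound for the model of \cite{Mestre,ZXC}.

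The contributions of this paper are as follows. All of them concern real or complex Gaussian data with $N/K\to c\in(0,\infty)$ and a spectrum bounded away from zero and infinity. Firstly, for $L$ distinct eigenvalues with known proportional multiplicities, we find the one-pass minimax mean square error (MSE) at every memory size from order $\log N$ upward, up to logarithmic factors. For $L\geqslant2$ and between $N$ and $N^2$ bits, it is the reciprocal of the memory size, whether or not the sample spectrum separates. For memory of order at least $N\log N$, we extend this to any number of passes. Secondly, for arbitrary spectra and $N^\alpha$ bits with $1/2<\alpha<1$, we prove that a one-pass algorithm sees only finitely many spectral moments, each at an explicit resolution. It follows that unknown multiplicities raise the memory needed for consistency by a power of $N$. It also follows that, over arbitrary spectra, the normalized trace of the precision matrix cannot be estimated consistently with $N^\alpha$ bits.

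The estimator is that of \cite{BCK}, with fresh batches of observations in place of passes. The main work lies in the lower bounds, which have two steps. After averaging over the eigenvectors, the score in a direction that preserves $p-1$ moments can be replaced by a sum over cycles of length $p$. This step is related to the classical expression of derivatives of spectral functions by divided differences \cite{Bhatia}. We then bound the correlation between such a sum and a memory state. That bound is similar in spirit to the Fourier growth estimates of \cite{CHRT,KK}, and we prove it by a martingale induction.

Section II gives the model and the known results that we use. Section III states the main results and Section IV proves them, except for two technical statements that are proved in the appendices. Section V evaluates the formulas in examples, and Section VI concludes.

\section{Notations, Assumptions and Useful Results}
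\subsection{Notations and Assumptions}
\subsubsection{Notations}
The superscripts $T$ and $H$ denote transpose and conjugate transpose. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of arrays, and $\|Z\|_{L^u}=(E|Z|^u)^{1/u}$. The relation $f\lesssim g$ means $f\leqslant Cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Constants may depend on the fixed quantities in the assumptions and on the parameters $p$ and $\alpha$ below. They never depend on $N$, the memory size or the algorithm. All inequalities are asserted for sufficiently large $N$.

\subsubsection{Assumptions}
\begin{itemize}
\item (A1) The observations $\mb y_1,\dots,\mb y_K$ are independent zero-mean Gaussian vectors of dimension $N$, either real ($\beta=1$) or circular complex ($\beta=2$). Their covariance matrix $\mb R$ has eigenvalues $\bth=(\theta_1,\dots,\theta_N)\in[a,b]^N$, where $0<a<b$ are fixed. Its eigenvectors are arbitrary and unknown.
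\item (A2) $N/K\to c\in(0,\infty)$.
\item (A3) $\mb R$ has $L$ distinct eigenvalues $\lambda_m\in[a_m,b_m]$ with multiplicities $N_m\geqslant\kappa N$. Here $L$, $\kappa\in(0,1/L)$ and $a\leqslant a_1<b_1<a_2<\dots<b_L\leqslant b$ are fixed and known.
\end{itemize}
Under (A3), the precision matrix $\mb M=\mb R^{-1}$ has eigenvalues $\gamma_m=1/\lambda_m$. The spectral moments are $\mu_p=\mu_p(\bth)=N^{-1}\sum_i\theta_i^p$.

\subsubsection{Algorithms with limited memory}
An \emph{$s$-bit algorithm} keeps a state in a set of $2^s$ elements, where $s\geqslant1$. From a fixed initial state it computes
\[
S_k=\varphi_k(S_{k-1},\mb y_k,\omega),\qquad k=1,\dots,K,
\]
and it outputs a function of $(S_K,\omega)$. The maps $\varphi_k$ are arbitrary measurable maps, and $\omega$ is a random seed independent of the data. Neither the maps nor the seed count toward the memory. A $P$-pass algorithm reads the same sequence $P$ times and carries its state from one pass to the next. Unless stated otherwise, $P=1$.

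For an algorithm with output in $[0,1]$, let $\Phi(\bth)$ be its expected output when $\mb R=\mb U\operatorname{diag}(\bth)\mb U^H$ and $\mb U$ is Haar orthogonal ($\beta=1$) or Haar unitary ($\beta=2$). Define
\[
d_{s,P}(\bth,\bth')=\sup|\Phi(\bth)-\Phi(\bth')|,
\]
where the supremum is over all $P$-pass $s$-bit algorithms. If such an algorithm produces an estimate $\hat g$ of a real function $g$ of the spectrum, then
\begin{equation}\label{twopoint}
\sup_{\mb R\text{ with spectrum }\bth\text{ or }\bth'}E|\hat g-g|\geqslant\tfrac12|g(\bth)-g(\bth')|\,\bigl(1-d_{s,P}(\bth,\bth')\bigr).
\end{equation}
This is Le Cam's two-point bound. To obtain it, clip $\hat g$ to the interval between $g(\bth)$ and $g(\bth')$, rescale that interval to $[0,1]$, and add the two Haar-averaged risks.

\subsection{Useful Results}
We use the following standard facts \cite{Janson,Vershynin}. A polynomial $Z$ of degree $r$ in Gaussian variables satisfies $\|Z\|_{L^u}\leqslant C_ru^{r/2}\|Z\|_{L^2}$ for $u\geqslant2$. For independent standard Gaussian $x_i$ and $|w_i|\leqslant1$, we have $\|\sum_{i\leqslant N}w_i(|x_i|^2-1)\|_{L^u}\lesssim\sqrt{Nu}+u$. The norm of an $n\times n'$ standard Gaussian matrix exceeds $C(\sqrt n+\sqrt{n'}+t)$ with probability at most $2e^{-t^2}$. We also need three published results.

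\begin{lemma}[Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS}]\label{lem:HLPS}
Two parties observe real vectors $\mb u$ and $\mb v$, respectively. The pairs $(u_i,v_i)$ are independent and jointly Gaussian, with standard marginals and correlation $\rho$. For any interactive protocol with an $\ell$-bit transcript, the Kullback--Leibler divergence of the law of the transcript from its law at $\rho=0$ is at most $\rho^2\ell$.
\end{lemma}

Consequently, if $\rho=0$ and $\phi\in[-1,1]$ is a function of the transcript, then every real matrix $\mb B$ satisfies
\begin{equation}\label{bilinear}
|E[\phi\,\mb u^T\mb B\mb v]|\leqslant2\|\mb B\|\sqrt\ell .
\end{equation}
For $\mb B=\mb I$, apply Pinsker's inequality and differentiate at $\rho=0$. An orthogonal $\mb B$ can be absorbed into $\mb v$. Any contraction, padded with zeros to a square matrix, is a convex combination of orthogonal matrices.

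\begin{lemma}[Steinitz; see \cite{GS}]\label{lem:steinitz}
Vectors in the unit ball of $\mathbb R^J$ that sum to zero can be ordered so that every partial sum has norm at most $J$.
\end{lemma}

\begin{lemma}[see \cite{WY,Timan}]\label{lem:dual}
Let $f$ be continuous on $[a,b]$, and let $\Delta_d(f)$ be its uniform distance from the polynomials of degree at most $d$. There are probability measures $\nu,\nu'$ on $[a,b]$ with the same first $d$ moments such that $\int f\,d\nu-\int f\,d\nu'=2\Delta_d(f)$. Moreover,
\begin{equation}\label{cheb}
\Delta_d(1/x)=\frac{b-a}{2ab}\left(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\right)^{d}.
\end{equation}
\end{lemma}

\section{Main Results}
Section III-A states the inequality behind all our lower bounds. Section III-B gives the estimator and the minimax MSE under (A3). Section III-C treats arbitrary spectra.

\subsection{The Correlation of a Memory State with Cycle Statistics}
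Let $\mb X$ be an $N\times K$ matrix of independent standard Gaussian entries, real or circular complex. Denote its $i$th row by $\bm\xi_i^H$ and put $\mb W_i=\bm\xi_i\bm\xi_i^H-\mb I_K$. For an integrable function $Z$ of $\mb X$, define the seminorm
\[
[Z]_{s,P}=\sup|E[\phi Z]|.
\]
Here $\phi\in[-1,1]$ ranges over the outputs of deterministic $P$-pass $s$-bit algorithms that read the columns of $\mb X$. A \emph{cycle statistic of length $p$} is a random variable
\begin{equation}\label{cycle}
T=\tr\bigl(\mb W^{(1)}\cdots\mb W^{(p)}\bigr),\qquad \mb W^{(j)}=\sum_{i\in I_j}w_i\mb W_i,
\end{equation}
where $I_1,\dots,I_p$ are disjoint subsets of $\{1,\dots,N\}$ and the weights $w_i\in[-1,1]$ are deterministic.

\begin{theorem}\label{thm:cycle}
Let (A2) hold and let $T$ be a cycle statistic of fixed length $p$. If $p\leqslant2$, or if $\sqrt N\leqslant s\leqslant N$, then
\begin{equation}\label{cyc1}
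[T]_{s,1}^2\lesssim N^{p+1}+N^ps^{p-1}.
\end{equation}
If $p=2$, then for all $s$ and $P$,
\begin{equation}\label{cyc2}
[T]_{s,P}^2\lesssim N^3+N^2Ps\log^2N .
\end{equation}
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

\textit{Remark 1:} With unit weights and sets $I_j$ of size proportional to $N$, the variance of $T$ has order $N^{2p}$. Theorem \ref{thm:cycle} limits the part of this variance that an output can capture.

\subsection{A One-Pass Estimator and the Minimax Error}
\subsubsection{The estimator}
A \emph{sketch with $n$ rows} \cite{CCF} is an $n\times N$ matrix whose $i$th column has a single nonzero entry $\varepsilon_i$, located in row $h_i$. The signs $\varepsilon_i=\pm1$ are uniform and four-wise independent. The rows $h_i$ are uniform, pairwise independent, and independent of the signs. When $n\leqslant N$ is a power of two, random polynomials over a finite field generate a sketch from $O(\log N)$ bits.

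Fix $p\geqslant2$ and powers of two $q\leqslant n\leqslant N$. Take independent sketches $\mb A_0$ with $q$ rows and $\mb A_1,\dots,\mb A_{p-1}$ with $n$ rows, and set $\mb A_p=\mb A_0$. Split the data into $p$ consecutive batches of $K'=\lfloor K/p\rfloor$ observations, discarding the remainder. Starting from $\mb H_0=\mb I_q$, compute
\begin{equation}\label{estimator}
\mb H_j=\frac1{K'}\sum_{k\in\text{batch }j}(\mb A_j\mb y_k)(\mb A_{j-1}\mb y_k)^H\mb H_{j-1},\qquad
\hat\mu_p=\frac1N\Rea\tr\mb H_p .
\end{equation}
Only $O(nq)$ numbers are held at any time, and each observation costs $O(N+nq)$ operations. We also use the two simpler statistics
\begin{equation}\label{simple}
\hat\mu_1=\frac1{NK}\sum_k\mb y_k^H\mb y_k,\qquad
\tilde\mu_2=\frac{\beta}{4N\lfloor K/2\rfloor}\sum_{k\leqslant K/2}\bigl(\mb y_{2k}^H\mb y_{2k}-\mb y_{2k-1}^H\mb y_{2k-1}\bigr)^2 .
\end{equation}
All our rates are expressed through
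\begin{equation}\label{vp}
v_1(s)=\frac1{N^2},\quad v_2(s)=\max\Bigl\{\frac1{N+s},\frac1{N^2}\Bigr\},\quad
v_p(s)=\max\Bigl\{\frac{N^{p-2}}{s^{p-1}},\frac1s,\frac1{N^2}\Bigr\}\ \ (p\geqslant3).
\end{equation}
Note that $v_p(s)$ is nondecreasing in $p$.

\begin{theorem}\label{thm:moments}
Let (A1)--(A2) hold and fix $p\geqslant1$. There is a constant $C_0$ such that, for all $s\geqslant C_0\log N$, a finite precision version of \eqref{estimator} or \eqref{simple} is an $s$-bit algorithm that estimates $\mu_p$ with MSE $\lesssim v_p(s/\log N)$, uniformly in $\mb R$.
\end{theorem}
\begin{proof}See Section IV-A.\end{proof}

Under (A3) with known multiplicities, we choose $\hat\lambda_m\in[a_m,b_m]$, $1\leqslant m\leqslant L$, whose first $L$ moments are closest to the estimated ones. We then set $\hat\gamma_m=1/\hat\lambda_m$.

\subsubsection{Optimality}
Let $\mathcal E_m(s,P)=\inf\sup E(\hat\gamma_m-\gamma_m)^2$. The infimum is over $P$-pass $s$-bit algorithms. The supremum is over all $\mb R$ satisfying (A3) with given multiplicities $N_1,\dots,N_L$.

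\begin{theorem}\label{thm:main}
Let (A1)--(A3) hold. There is a constant $C_0$ such that, for all $s\geqslant C_0\log N$ and $1\leqslant m\leqslant L$,
\[
\min\{1,v_L(s)\}\ \lesssim\ \mathcal E_m(s,1)\ \lesssim\ \min\{1,v_L(s/\log N)\}.
\]
\end{theorem}

\begin{theorem}\label{thm:passes}
Let (A1)--(A3) hold with $L\geqslant2$. There is a constant $C_0$ such that, for all $s\geqslant C_0N\log N$, $P\geqslant1$ and $1\leqslant m\leqslant L$,
\[
\frac1{Ps\log^2N}+\frac1{N^2}\ \lesssim\ \mathcal E_m(s,P)\ \lesssim\ \frac{\log N}{Ps}+\frac1{N^2}.
\]
\end{theorem}
\begin{proof}Both theorems are proved in Section IV-C.\end{proof}

\textit{Remark 2:} For $L\geqslant2$, a one-pass MSE of order $K^{-2}$ requires $s\gtrsim N^2$. Up to word length, this is the size of the SCM. The intervals in (A3) may be arbitrarily short and far apart, so the conclusion also holds under the separation condition of \cite{Mestre,ZXC}.

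\textit{Remark 3:} For $L=2$, consistency needs only $O(\log N)$ bits, but the order of the MSE does not improve until $s$ exceeds $N$. For $L\geqslant3$, consistency requires $s/N^{1-1/(L-1)}\to\infty$. It is attained as soon as this ratio grows faster than $\log N$.

\subsection{Arbitrary Spectra and Sublinear Memory}
The next theorem does not assume (A3). It shows that, up to logarithmic factors, moment comparisons detect whatever an algorithm with $N^\alpha$ bits can detect.

\begin{theorem}\label{thm:general}
Let (A1)--(A2) hold. Fix $\alpha\in(1/2,1)$ and put $J=\lceil4/(1-\alpha)\rceil$. For all $\sqrt N\leqslant s\leqslant N^\alpha$ and $\bth,\bth'\in[a,b]^N$,
\begin{equation}\label{general}
d_{s,1}(\bth,\bth')\lesssim\sum_{p=1}^J\frac{|\mu_p(\bth)-\mu_p(\bth')|}{\sqrt{v_p(s)}}+\frac1{\sqrt N}.
\end{equation}
Conversely, $1-d_{s,1}(\bth,\bth')\lesssim v_p(s/\log N)/|\mu_p(\bth)-\mu_p(\bth')|^2$ for each $p\leqslant J$.
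\end{theorem}
\begin{proof}See Section IV-D.\end{proof}

Let $\mathcal E^{\rm u}_m(s)$ be the one-pass minimax MSE for $\gamma_m$ when the supremum also runs over all multiplicities allowed by (A3).

\begin{corollary}\label{cor:unknown}
Let (A1)--(A3) hold with $L\geqslant2$, and let $s=\lfloor N^\alpha\rfloor$ for a fixed $\alpha>0$. For $1\leqslant m\leqslant L$,
\[
\min\{1,v_{2L-1}(s)\}\ \lesssim\ \mathcal E^{\rm u}_m(s)\ \lesssim\ \min\{1,v_{2L-1}(s/\log N)\}.
\]
In particular, uniformly consistent estimation is possible if and only if $\alpha>1-1/(2L-2)$.
\end{corollary}

\begin{corollary}\label{cor:functional}
Let (A1)--(A2) hold and let $f$ be continuous on $[a,b]$. Let $s=\lfloor N^\alpha\rfloor$, where $\alpha\in(1/2,1)$ and $1/(1-\alpha)$ is not an integer. Then
\[
\lim_{N\to\infty}\ \inf_{\hat g}\ \sup_{\mb R}\ E\Bigl|\hat g-\frac1N\tr f(\mb R)\Bigr|=\Delta_d(f),\qquad d=\Bigl\lceil\frac1{1-\alpha}\Bigr\rceil .
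\]
The infimum is over one-pass $s$-bit algorithms, and the supremum is over all $\mb R$ with spectrum in $[a,b]$. For $N^{-1}\tr\mb M$ the limit is \eqref{cheb}. With $s=N$, the limit is zero for every continuous $f$.
\end{corollary}
\begin{proof}Both corollaries are proved in Section IV-E.\end{proof}

\section{Proofs of Theorems \ref{thm:moments}--\ref{thm:general} and the Corollaries}
\subsection{Proof of Theorem \ref{thm:moments}}
We first work in exact arithmetic. Let $\hat{\mb R}_j$ be the SCM of batch $j$ and let $\bm\Pi_j=\mb A_j^T\mb A_j$. Then
\[
\tr\mb H_p=\tr\bigl(\bm\Pi_0\hat{\mb R}_p\bm\Pi_{p-1}\hat{\mb R}_{p-1}\cdots\bm\Pi_1\hat{\mb R}_1\bigr).
\]
The $2p$ factors are independent, with $E\bm\Pi_j=\mb I$ and $E\hat{\mb R}_j=\mb R$. Hence $\hat\mu_p$ is unbiased. For deterministic $\mb B$ and a sketch with $n$ rows,
\[
E|\tr\mb B(\bm\Pi-\mb I)|^2=\frac1n\sum_{i<i'}|\mb B_{ii'}+\mb B_{i'i}|^2\leqslant\frac2n\|\mb B\|_F^2,\qquad
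E|\tr\mb B(\hat{\mb R}_j-\mb R)|^2\leqslant\frac{2b^2}{K'}\|\mb B\|_F^2 .
\]
Rename the factors $\mb C_1,\dots,\mb C_{2p}$. They satisfy
\begin{equation}\label{tau}
\|E\mb C_j\|^2\leqslant\tau_j,\qquad E|\tr\mb B(\mb C_j-E\mb C_j)|^2\leqslant\frac{\tau_j}N\|\mb B\|_F^2,
\end{equation}
where $\tau_j\asymp1$ for an SCM, $\tau_j\asymp N/q$ for $\bm\Pi_0$, and $\tau_j\asymp N/n$ for the other sketches. Applying \eqref{tau} to each entry of $\mb B(\mb C_j-E\mb C_j)$ gives $E\|\mb B\mb C_j\|_F^2\leqslant2\tau_j\|\mb B\|_F^2$.

Now reveal the factors one at a time. The $j$th martingale increment of the trace has variance at most
\[
\frac{\tau_j}NE\|(E\mb C_{j+1})\cdots(E\mb C_{2p})\mb C_1\cdots\mb C_{j-1}\|_F^2\leqslant2^{j-1}\prod_l\tau_l .
\]
Summing over $j$, we obtain
\begin{equation}\label{var}
\operatorname{Var}\hat\mu_p\lesssim\frac1{Nq}\Bigl(\frac Nn\Bigr)^{p-1}.
\end{equation}

Put $w=s/(C_0\log N)\geqslant1$. Let $n$ be the largest power of two not exceeding $\min\{w,N\}$, and let $q$ be the largest not exceeding $\min\{w/n,n\}$. Then $nq\leqslant w$, and \eqref{var} is $\lesssim v_p(w)$ unless $p=2$ and $w<N$. The remaining cases are covered by \eqref{simple}. Indeed, $\operatorname{Var}(\mb y_k^H\mb y_k)=2N\mu_2/\beta$. So $\hat\mu_1$ is unbiased with variance $O(N^{-2})$. By the Gaussian moment inequality, $\tilde\mu_2$ is unbiased with variance $O(N^{-1})$.

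It remains to control the word length. Clip the real and imaginary parts of each input to $[-N,N]$, round them to multiples of $N^{-D}$, and clip the output to $[a^p,b^p]$. Some input is clipped with probability at most $e^{-N}$. Each estimator is a polynomial of bounded degree whose gradient is at most $N^{O(1)}$ on the clipped range. For a large constant integer $D$, rounding therefore changes it by at most $1/N$. If all divisions are postponed to the end, every register holds an integer of size $N^{O(1)}$. The registers, seeds and counters use $O(w\log N)$ bits, which is at most $s$ when $C_0$ is large. \hfill$\square$

\subsection{Replacing the Score}
Fix $\bth\in(0,\infty)^N$ and define
\[
\bm\Lambda=\operatorname{diag}(\bth),\qquad \mb V_i=\mb W_i/\theta_i,\qquad \mb G=\mb X^H\bm\Lambda\mb X=\sum_i\theta_i\bm\xi_i\bm\xi_i^H .
\]
Let $\bm\Omega$ be a positive definite $K\times K$ matrix, real if $\beta=1$. Write $E_{\bm\Omega}$ for expectation after reweighting the law of $\mb X$ proportionally to $\exp(-\frac\beta2\tr\bm\Omega\mb G)$. Under this law the $\bm\xi_i$ are still independent, with covariance matrices $(\mb I+\theta_i\bm\Omega)^{-1}$. Thus
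\begin{equation}\label{tilt}
E_{\bm\Omega}\mb V_i=\mb r(\theta_i),\qquad \mb r(x)=-(\bm\Omega^{-1}+x\mb I)^{-1}.
\end{equation}
These matrices commute and satisfy the resolvent identity
\begin{equation}\label{resolvent}
\mb r(x)=\mb r(t)+(x-t)\,\mb r(t)\mb r(x).
\end{equation}

\begin{lemma}\label{lem:score}
Let $\dot\bth\in\mathbb R^N$. Let $Z$ be a polynomial in the entries of $\mb X$ and their conjugates such that $E_{\bm\Omega}Z=\sum_i\dot\theta_i\tr\mb r(\theta_i)$ for every $\bm\Omega$. Then every $P$-pass $s$-bit algorithm with output in $[0,1]$ satisfies
\[
\Bigl|\sum_i\dot\theta_i\,\partial_i\Phi(\bth)\Bigr|\leqslant[Z]_{s,P}.
\]
\end{lemma}
\begin{proof}
Let $\phi(\mb Y,\omega)$ be the output on the data matrix $\mb Y$, and put $\bar\phi(\mb Y)=E_{\mb U,\omega}\phi(\mb U\mb Y,\omega)$. Then $\Phi(\bth)=E\bar\phi(\bm\Lambda^{1/2}\mb X)$. Differentiating the Gaussian density gives
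\[
\sum_i\dot\theta_i\partial_i\Phi(\bth)=\frac\beta2E[\bar\phi(\bm\Lambda^{1/2}\mb X)Z_0],\qquad Z_0=\sum_i\dot\theta_i\tr\mb V_i .
\]
By \eqref{tilt} and the hypothesis, $E[(Z-Z_0)\exp(-\frac\beta2\tr\bm\Omega\mb G)]=0$ for all positive definite $\bm\Omega$. Uniqueness of Laplace transforms gives $E[Z-Z_0\mid\mb G]=0$.

The function $\bar\phi$ is invariant under left multiplication by orthogonal or unitary matrices. So $\bar\phi(\bm\Lambda^{1/2}\mb X)$ is a function of $\mb G$, and we may replace $Z_0$ by $Z$. Finally, for fixed $(\mb U,\omega)$, the variable $\phi(\mb U\bm\Lambda^{1/2}\mb X,\omega)$ is the output of a deterministic $P$-pass $s$-bit algorithm reading the columns of $\mb X$. Its product with $Z$ has expectation at most $[Z]_{s,P}$ in modulus. Averaging over $(\mb U,\omega)$ completes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:passes}}
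\subsubsection{Lower bounds}
Choose a set $\mathcal J\subset\{1,\dots,L\}$ of size $p$ that contains $m$. Start each $\lambda_j$ at the midpoint of its interval. Keep it fixed if $j\notin\mathcal J$, and otherwise let it follow
\begin{equation}\label{flow}
\dot\lambda_j=\frac N{N_j}\prod_{l\in\mathcal J\setminus\{j\}}\frac1{\lambda_j-\lambda_l}.
\end{equation}
By (A3), these velocities have constant signs and are of order one. The path $\bth(t)$ therefore satisfies (A3) up to a constant time $t_0>0$, and $|\gamma_m(t)-\gamma_m(0)|\asymp t$.

Let $I_j$ be the set of the $N_j$ coordinates with eigenvalue $\lambda_j$. At a given time, put
\[
Z=N\tr\prod_{j\in\mathcal J}\Bigl(\frac1{N_j}\sum_{i\in I_j}\mb V_i\Bigr).
\]
The factors are independent under $E_{\bm\Omega}$. By \eqref{tilt} and partial fractions,
\[
E_{\bm\Omega}Z=N\tr\prod_{j\in\mathcal J}\mb r(\lambda_j)
=N\sum_{j\in\mathcal J}\frac{\tr\mb r(\lambda_j)}{\prod_{l\in\mathcal J\setminus\{j\}}(\lambda_j-\lambda_l)}
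=\sum_i\dot\theta_i\tr\mb r(\theta_i).
\]
Thus Lemma \ref{lem:score} applies. Moreover, $Z$ is a cycle statistic of length $p$ multiplied by $O(N^{1-p})$.

Suppose that $[Z]_{s,P}^2\lesssim\mathcal I$ along the path. Then $d_{s,P}(\bth(0),\bth(t))\lesssim t\sqrt{\mathcal I}$. Take $t$ to be a small constant multiple of $\min\{1,\mathcal I^{-1/2}\}$. By \eqref{twopoint} and Jensen's inequality,
\begin{equation}\label{lower}
\mathcal E_m(s,P)\gtrsim\min\{1,1/\mathcal I\}.
\end{equation}
We have the following choices.
\begin{itemize}
\item For $p=1$, the bound $[Z]_{s,P}\leqslant\|Z\|_{L^2}$ gives $\mathcal I=N^2$.
\item For $p=2\leqslant L$, Theorem \ref{thm:cycle} gives $\mathcal I=N+s$ when $P=1$, and $\mathcal I=N+Ps\log^2N$ in general.
\item For $p=L\geqslant3$, $P=1$ and $\sqrt N\leqslant s\leqslant N$, we have $s^{L-1}\geqslant N$. So \eqref{cyc1} gives $\mathcal I=s^{L-1}/N^{L-2}=1/v_L(s)$.
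\end{itemize}
The first two choices prove the lower bound of Theorem \ref{thm:passes}. They also prove that of Theorem \ref{thm:main} when $L\leqslant2$, and when $s\geqslant N$, where $v_L(s)\leqslant2v_2(s)$. The third choice covers $L\geqslant3$ and $\sqrt N\leqslant s\leqslant N$. For $L\geqslant3$ and $s<\sqrt N$, we use $\mathcal E_m(s,1)\geqslant\mathcal E_m(\lceil\sqrt N\rceil,1)\gtrsim1$.

\subsubsection{Upper bounds}
Consider two spectra that satisfy (A3) with the same multiplicities. Let $z_1,\dots,z_L$ be independent, with $z_l$ uniform between $\lambda_l$ and $\lambda'_l$. Then
\[
\mu_p-\mu_p'=p\sum_{l=1}^L\frac{N_l}N(\lambda_l-\lambda_l')\,Ez_l^{p-1},\qquad1\leqslant p\leqslant L .
\]
The matrix $(Ez_l^{p-1})_{p,l}$ has bounded entries and determinant $E\prod_{j<l}(z_l-z_j)\gtrsim1$. Hence $|\lambda_m-\lambda_m'|\lesssim\max_{p\leqslant L}|\mu_p-\mu_p'|$. The moment-matching estimator therefore satisfies
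\[
E(\hat\gamma_m-\gamma_m)^2\lesssim\min\Bigl\{1,\sum_{p\leqslant L}E(\hat\mu_p-\mu_p)^2\Bigr\}.
\]
Running the $L$ estimators of Theorem \ref{thm:moments} in parallel, each with $\lfloor s/L\rfloor$ bits, proves Theorem \ref{thm:main}.

For Theorem \ref{thm:passes}, repeat \eqref{estimator} in $\min\{P,N\}$ passes with independent sketches, and average the results. Given the data, the repetitions are independent with mean $N^{-1}\Rea\tr(\hat{\mb R}_p\cdots\hat{\mb R}_1)$. This mean has variance $O(N^{-2})$, by the argument for \eqref{var} without sketches. The expected conditional variance of the average is $\lesssim(s^{-1}\log N+N^{-2})/\min\{P,N\}$. Rounding is handled as before, and the upper bound follows. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:general}}
The converse follows by thresholding the estimate of $\mu_p$ at the midpoint of its two values and applying Chebyshev's inequality. We prove \eqref{general} in two steps: we bound the derivative of $\Phi$ at an arbitrary spectrum, and then integrate along a suitable path.

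\subsubsection{The derivative}
Let $\bth\in[a/2,2b]^N$ and $\dot\bth\in\mathbb R^N$. Choose disjoint sets $I_1,\dots,I_J$ of size $\lfloor N/J\rfloor$, and put
\[
\bar{\mb V}_j=\frac1{|I_j|}\sum_{l\in I_j}\mb V_l,\qquad \mb Q_j(x)=\frac1{|I_j|}\sum_{l\in I_j}(x-\theta_l)\mb V_l .
\]
Iterating \eqref{resolvent} gives Newton's interpolation formula
\begin{equation}\label{newton}
\mb r(x)=\sum_{j=1}^J\Bigl(\prod_{l<j}(x-t_l)\mb r(t_l)\Bigr)\mb r(t_j)+\Bigl(\prod_{l\leqslant J}(x-t_l)\mb r(t_l)\Bigr)\mb r(x).
\end{equation}
Accordingly, define
\[
Z_i=\sum_{j=1}^J\tr\bigl(\mb Q_1(\theta_i)\cdots\mb Q_{j-1}(\theta_i)\bar{\mb V}_j\bigr)+\tr\bigl(\mb Q_1(\theta_i)\cdots\mb Q_J(\theta_i)\mb V_i\bigr).
\]
The coefficient of $\mb V_i$ in $\mb Q_j(\theta_i)$ is zero. So the factors in each trace depend on disjoint sets of rows. Set $x=\theta_i$ in \eqref{newton}, and average each $t_j$ over the eigenvalues indexed by $I_j$. This shows that $E_{\bm\Omega}Z_i=\tr\mb r(\theta_i)$. Lemma \ref{lem:score} therefore applies to $Z=\sum_i\dot\theta_iZ_i$.

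The $j$th term of $Z_i$ can be written as $\sum_{p\leqslant j}\theta_i^{p-1}T_{j,p}$. Here $T_{j,p}$ does not depend on $i$, and it is a sum of at most $2^{j-1}$ cycle statistics of length $j$, each multiplied by $O(N^{-j})$. By \eqref{cyc1},
\[
N[T_{j,p}]_{s,1}\lesssim(N^{3-j}+N^{2-j}s^{j-1})^{1/2}\lesssim v_j(s)^{-1/2}\leqslant v_p(s)^{-1/2}.
\]
The last term of $Z_i$ is $O(N^{-J})$ times a cycle statistic of length $J+1$, built on the sets $I_1\setminus\{i\},\dots,I_J\setminus\{i\},\{i\}$. Its seminorm is $\lesssim\sqrt N(s/N)^{J/2}\leqslant N^{-3/2}$. Since $\sum_i\dot\theta_i\theta_i^{p-1}=N\dot\mu_p/p$, we conclude that
\begin{equation}\label{speed}
\Bigl|\sum_i\dot\theta_i\partial_i\Phi(\bth)\Bigr|\lesssim\sum_{p=1}^J\frac{|\dot\mu_p|}{\sqrt{v_p(s)}}+N^{-3/2}\sum_i|\dot\theta_i| .
\end{equation}

\subsubsection{The path}
Along the straight segment between two spectra, a moment may vary considerably even when its end values agree. The following lemma provides a better path.

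\begin{lemma}\label{lem:path}
Fix $J$. Any $\bth,\bth'\in[a,b]^N$ are joined by a piecewise smooth path in $[a/2,2b]^N$ of $\ell_1$-length $O(N)$ with the following properties. The moment $\mu_1$ is monotone along the path. For $2\leqslant p\leqslant J$, the total variation of $\mu_p$ is at most $|\mu_p(\bth)-\mu_p(\bth')|+O(1/N)$.
\end{lemma}
\begin{proof}See Appendix B.\end{proof}

We integrate \eqref{speed} along this path. Since $v_p(s)\geqslant1/(2N)$ for $p\geqslant2$, the $O(1/N)$ terms contribute $O(N^{-1/2})$. So does the last term of \eqref{speed}. This proves \eqref{general}. \hfill$\square$

\subsection{Proofs of Corollaries \ref{cor:unknown} and \ref{cor:functional}}
\subsubsection{Corollary \ref{cor:unknown}}
Let $\nu=\sum_l\pi_l\delta_{\lambda_l}$ and $\nu'=\sum_l\pi'_l\delta_{\lambda'_l}$ be probability measures with $\lambda_l,\lambda_l'\in[a_l,b_l]$ and $\pi_l,\pi_l'\geqslant\kappa$. The polynomial
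\[
g(x)=(x-\lambda_m')\prod_{l\ne m}(x-\lambda_l)(x-\lambda_l')
\]
is monic of degree $2L-1$ and has bounded coefficients. It satisfies
\begin{equation}\label{gpoly}
\Bigl|\int g\,d(\nu-\nu')\Bigr|=\pi_m|g(\lambda_m)|\asymp|\lambda_m-\lambda_m'|.
\end{equation}
Hence $|\lambda_m-\lambda_m'|\lesssim\max_{p\leqslant2L-1}|\mu_p-\mu_p'|$. Matching $2L-1$ estimated moments over both locations and weights proves the upper bound.

For $\alpha\geqslant1$, the lower bound follows from Theorem \ref{thm:main}, because $v_{2L-1}(s)\asymp v_L(s)$. Let $\alpha<1$. As $v_{2L-1}(\lceil\sqrt N\rceil)\gtrsim1$, we may assume $s\geqslant\sqrt N$.

Let $\nu$ have equal weights at the midpoints of the intervals. The map from the $2L-1$ free parameters to $(\mu_1,\dots,\mu_{2L-1})$ has a nonsingular derivative at $\nu$. Indeed, a vector in its kernel satisfies $\sum_l\{\dot\pi_lf(\lambda_l)+\pi_l\dot\lambda_lf'(\lambda_l)\}=0$ for every polynomial $f$ of degree at most $2L-1$. It is therefore zero, by Hermite interpolation.

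For small $\delta>0$, the inverse function theorem now gives $\nu'$, with parameters within $O(\delta)$ of those of $\nu$, such that the first $2L-2$ moments agree and the next one differs by $\delta$. By \eqref{gpoly}, $|\lambda_m-\lambda_m'|\asymp\delta$. Round the weights of both measures to multiples of $1/N$, keeping total mass one. Then translate one measure by $O(1/N)$ so that the means agree exactly. Each moment changes by $O(1/N)$. For the two resulting spectra, Theorem \ref{thm:general} gives
\[
d_{s,1}\lesssim\delta\,v_{2L-1}(s)^{-1/2}+N^{-1/2}.
\]
Take $\delta$ to be a small constant multiple of $\min\{1,v_{2L-1}(s)^{1/2}\}$. Then $\delta\gtrsim N^{-1/2}$, so the translation is negligible, and \eqref{twopoint} gives the lower bound. \hfill$\square$

\subsubsection{Corollary \ref{cor:functional}}
For $p\geqslant3$ we have $v_p(s)\asymp N^{(p-1)(1-\alpha)-1}$. Since $d\geqslant3$, it follows that $v_d(s/\log N)\to0$ and $v_{d+1}(s)\to\infty$. For the upper bound, replace $f$ by its best polynomial approximation of degree $d$ and apply Theorem \ref{thm:moments}. When $s=N$, the same argument works for every fixed degree, so the limit is zero.

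For the lower bound, replace the two measures of Lemma \ref{lem:dual} by $N$ quantiles each. This gives spectra $\bth,\bth'\in[a,b]^N$ whose first $d$ moments differ by $O(1/N)$. Decrease coordinates of the spectrum with the larger sum, staying in $[a,b]$, until the two sums agree. The total decrease is $O(1)$. The first moments are now equal, and the others up to order $d$ still differ by $O(1/N)$. By uniform continuity, the averages of $f$ differ by $2\Delta_d(f)+o(1)$. Theorem \ref{thm:general} gives $d_{s,1}(\bth,\bth')\lesssim N^{-1/2}+v_{d+1}(s)^{-1/2}\to0$, and \eqref{twopoint} completes the proof. \hfill$\square$

\section{Numerical Examples}
The values in this section are computed from the formulas of Section III, not from simulations. Consider $L=3$ eigenvalues near $1$, $3$ and $7$, as in the first experiment of \cite{ZXC}. With $N^\alpha$ bits, the one-pass minimax MSE is $N^{-\eta+o(1)}$, where $\eta$ is given in Table \ref{tab}. Knowing the multiplicities changes the exponent only when the memory is sublinear.

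\begin{table}[ht]
\centering
\caption{The exponent $\eta$ of the minimax MSE for $L=3$}\label{tab}
\begin{tabular}{lccccc}
\toprule
Range of $\alpha$&$(0,1/2]$&$[1/2,3/4]$&$[3/4,1]$&$[1,2]$&$[2,\infty)$\\
\midrule
Known multiplicities&$0$&$2\alpha-1$&$2\alpha-1$&$\alpha$&$2$\\
Unknown multiplicities&$0$&$0$&$4\alpha-3$&$\alpha$&$2$\\
\bottomrule
\end{tabular}
\end{table}

The experiments of \cite{ZXC} also estimate $N^{-1}\tr\mb M$. Suppose that the spectrum of $\mb R$ is only known to lie in $[1,7]$. By Corollary \ref{cor:functional}, the limiting minimax absolute error is about $0.0394$ for $1/2<\alpha<2/3$, $0.0178$ for $2/3<\alpha<3/4$, and $0.0080$ for $3/4<\alpha<4/5$.

\section{Conclusion}
For Gaussian data in the large dimensional regime, we have determined, up to logarithmic factors, how the error in estimating a fixed number of distinct precision eigenvalues depends on the available memory. With two or more distinct eigenvalues, a one-pass algorithm needs order $N^2$ bits to reach the accuracy of the G-estimators. With $N^\alpha$ bits, $1/2<\alpha<1$, it has access to only finitely many moments of an arbitrary bounded spectrum.

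We have not removed the logarithmic gaps between the upper and lower bounds. The sharp tradeoff also remains open for several passes with sublinear memory, and for $K/N\to\infty$.

\section*{Appendix A\\Proof of Theorem \ref{thm:cycle}}
We start with a standard truncation bound, which we prove in the form needed.

\begin{lemma}\label{lem:tail}
Let $\chi\geqslant1$ and $h\geqslant2$. Let $d_1,\dots,d_K$ be real martingale differences whose conditional $L^u$ norms, given the past, are at most $u^\chi$ for $2\leqslant u\leqslant h$. Then
\[
\Pr\Bigl\{\sum_kd_k>C_\chi\bigl(\sqrt{Kh}+h^\chi\bigr)\Bigr\}\leqslant(K+1)e^{-h}.
\]
\end{lemma}
\begin{proof}
Put $z_k=d_k/e$, $z_k'=z_k1\{z_k\leqslant h^\chi\}$ and $\eta=\min\{h^{1-\chi}/2,\sqrt{h/K}\}$. Condition on the past. Markov's inequality gives $\Pr\{|z_k|>u^\chi\}\leqslant e^{-u}$ for $2\leqslant u\leqslant h$. Also $Ez_k'\leqslant0$ and $\eta(z_k')_+\leqslant(z'_k)_+^{1/\chi}/2$. The inequality $e^x\leqslant1+x+x^2e^{x_+}$ then yields $Ee^{\eta z_k'}\leqslant1+C\eta^2$.

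Iterating this bound shows that $\sum_kz_k'>(C+1)h/\eta$ has probability at most $e^{-h}$. Finally, $h/\eta\leqslant2h^\chi+\sqrt{Kh}$, and some $z_k'$ differs from $z_k$ with probability at most $Ke^{-h}$.
\end{proof}

Fix a deterministic one-pass algorithm with states $S_t$. To prove \eqref{cyc1}, it suffices to bound $E|E[T\mid S_K]|^2$.

\emph{Step 1: Partial cycles.}
Consider the directed cycle on $\mathcal V=\{1,\dots,p\}$ in which edge $j$ runs from $j$ to $j+1$ modulo $p$. For $p=1$ it is a loop, and for $p=2$ it has two edges. We have
\[
T=\sum_{k:\mathcal V\to\{1,\dots,K\}}\ \prod_j\mb W^{(j)}_{k(j)k(j+1)},\qquad
\mb W^{(j)}_{kl}=\sum_{i\in I_j}w_i\bigl(\overline{\mb X}_{ik}\mb X_{il}-\delta_{kl}\bigr).
\]
Given $B\subset\mathcal V$ and a labelling $k:B\to\{1,\dots,K\}$, form a tensor product with one factor for each edge $j$ that meets $B$. The factor is
\begin{itemize}
\item the scalar $\mb W^{(j)}_{k(j)k(j+1)}$, if both ends are in $B$;
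\item the vector $(\overline{\mb X}_{i,k(j)})_{i\in I_j}$, if only $j$ is in $B$;
\item the vector $(\mb X_{i,k(j+1)})_{i\in I_j}$, if only $j+1$ is in $B$.
\end{itemize}
Let $F_B(t)$ be the sum of these tensors over all labellings with values at most $t$. Let $Y_B(t)$ be the single term in which every label equals $t$. Then $F_\emptyset=1$ and $F_{\mathcal V}(K)=T$.

For $B\ne\emptyset$, classify the labellings by their largest label $k$ and by the set $A$ of vertices that carry it. This gives
\begin{equation}\label{rec}
F_B(t)=\sum_{\emptyset\ne A\subset B}\ \sum_{k\leqslant t}F_{B\setminus A}(k-1)\circ Y_A(k),
\end{equation}
where $\circ$ contracts, with the weights $w_i$, the indices of the edges between $A$ and $B\setminus A$. After grouping indices, $F\circ Y$ is a matrix product with a diagonal contraction in the middle. Hence $\|F\circ Y\|_F\leqslant\|F\|_F\|Y\|_F$. Moreover, for every tensor $D$,
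\begin{equation}\label{adj}
\langle D,F\circ Y\rangle=\langle D',Y\rangle,\qquad\|D'\|_F\leqslant\|D\|_F\|F\|_F,
\end{equation}
where $D'$ does not depend on $Y$.

Let $A\neq\emptyset$ have $r$ vertices and $\ell$ internal edges. It has $2r-2\ell$ boundary edges, and $\ell\leqslant r-1$ unless $A=\mathcal V$. The tensor $Y_A(k)$ depends only on column $k$. Its factors are centered, and they are independent because the sets $I_j$ are disjoint. Thus $EY_A(k)=0$. The Gaussian moment bounds of Section II-B give, for deterministic $D$ and $2\leqslant u\leqslant5N$,
\begin{equation}\label{mom}
\|\langle D,Y_A(k)\rangle\|_{L^u}\lesssim(Nu)^{\ell/2}u^{r-\ell}\|D\|_F=N^{\ell/2}u^{r-\ell/2}\|D\|_F .
\end{equation}

\emph{Step 2: Passing through the memory.}
Put $\bar F_B(t)=E[F_B(t)\mid S_t]$. For $k\leqslant t$, both $S_t$ and $Y_A(k)$ are functions of $S_{k-1}$ and columns $k,\dots,t$. These columns are independent of the first $k-1$. Conditioning each term of \eqref{rec} first on these variables gives
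\begin{equation}\label{markov}
\bar F_B(t)=E[\Gamma_B(t)\mid S_t],\qquad \Gamma_B(t)=\sum_{\emptyset\ne A\subset B}\ \sum_{k\leqslant t}\bar F_{B\setminus A}(k-1)\circ Y_A(k).
\end{equation}
For each $A$, the inner sum is a martingale.

\emph{Step 3: Proper subsets.}
Assume $\sqrt N\leqslant s\leqslant N$. We show by induction on $|B|$ that, for $B\ne\mathcal V$ and $t\leqslant K$,
\begin{equation}\label{ind}
\bigl\|\bigl(\|\bar F_B(t)\|_F-C(Ns)^{|B|/2}\bigr)_+\bigr\|_{L^2}\leqslant N^{C}e^{-s},
\end{equation}
where $C$ may increase with $|B|$. The case $B=\emptyset$ is immediate.

Let $B\neq\emptyset$. In \eqref{markov}, project each $\bar F_{B\setminus A}(k-1)$ onto the ball of radius $C(Ns)^{|B\setminus A|/2}$ given by the induction hypothesis. Call the resulting sum $\Gamma'$. Column $k$ is independent of $S_{k-1}$, and the fourth moment of $\|Y_A(k)\|_F$ is polynomial in $N$. Therefore
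\begin{equation}\label{crude}
\bigl\|\,\|\Gamma_B(t)-\Gamma'\|_F\bigr\|_{L^2}\leqslant N^{C'}e^{-s},\qquad \bigl\|\,\|\Gamma'\|_F\bigr\|_{L^4}\leqslant N^{C'} .
\end{equation}

Fix a unit tensor $D$, and consider the contribution of one set $A$ to $\Rea\langle D,\Gamma'\rangle$. By \eqref{adj} and \eqref{mom}, Lemma \ref{lem:tail} applies after rescaling, with $\chi=r-\ell/2\geqslant1$ and $h=5s$. Outside an event of probability $(K+1)e^{-5s}$, this contribution is
\[
\lesssim(Ns)^{(|B|-r)/2}N^{\ell/2}\bigl(\sqrt{Ns}+s^{r-\ell/2}\bigr)\lesssim(Ns)^{|B|/2}.
\]
The last step uses $\ell\leqslant r-1$ and $s\leqslant N$.

For each state $\sigma$, choose a unit tensor $D_\sigma$ in the direction of $E[\Gamma'\mid S_t=\sigma]$. These tensors are deterministic, and there are at most $2^s$ of them. By a union bound, $\max_\sigma\Rea\langle D_\sigma,\Gamma'\rangle\leqslant C''(Ns)^{|B|/2}$ outside an event $\mathcal B$ with $\Pr(\mathcal B)\lesssim Ne^{-4s}$. Consequently,
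\[
\|E[\Gamma'\mid S_t]\|_F=E[\Rea\langle D_{S_t},\Gamma'\rangle\mid S_t]\leqslant C''(Ns)^{|B|/2}+E[\|\Gamma'\|_F1_{\mathcal B}\mid S_t].
\]
By H\"older's inequality and \eqref{crude}, the last term has $L^2$ norm at most $N^{O(1)}e^{-s}$. Together with \eqref{markov} and \eqref{crude}, this proves \eqref{ind}. Since $s\geqslant\sqrt N$, we obtain
\begin{equation}\label{second}
E\|\bar F_B(t)\|_F^2\lesssim(Ns)^{|B|},\qquad B\ne\mathcal V .
\end{equation}

For $p\leqslant2$, \eqref{second} holds for every $s$. Only the case $p=2$, $|B|=1$ needs an argument. Given the rows in $I_2$, the variable $\Rea\langle D,F_B(t)\rangle$ is centered Gaussian with variance at most $\|\mb X\|^2\|D\|_F^2$. Choose $D_\sigma$ in the direction of $E[F_B(t)\mid S_t=\sigma]$. Then
\[
E\|\bar F_B(t)\|_F^2\leqslant E\max_\sigma\bigl(\Rea\langle D_\sigma,F_B(t)\rangle\bigr)^2\lesssim sE\|\mb X\|^2\lesssim Ns .
\]

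\emph{Step 4: Closing the cycle.}
Apply \eqref{markov} with $B=\mathcal V$ and $t=K$. We use Jensen's inequality, orthogonality of martingale increments, \eqref{mom} with $u=2$, and \eqref{second}. This gives
\[
E|E[T\mid S_K]|^2\leqslant E|\Gamma_{\mathcal V}(K)|^2\lesssim KN^p+\sum_{r=1}^{p-1}KN^{r-1}(Ns)^{p-r}\lesssim N^{p+1}+N^ps^{p-1},
\]
where the term $KN^p$ comes from $A=\mathcal V$. This proves \eqref{cyc1}.

\emph{Step 5: Several passes.}
Let $p=2$ and write
\[
T=\sum_k\mb W^{(1)}_{kk}\mb W^{(2)}_{kk}+2\Rea\sum_{k<l}\mb W^{(1)}_{lk}\sum_{i\in I_2}w_i\overline{\mb X}_{ik}\mb X_{il}.
\]
The first sum has $L^2$ norm $O(N^{3/2})$.

For each power of two $n<K$, cut the time axis into consecutive intervals of length $n$, the last possibly shorter. Pair the first interval with the second, the third with the fourth, and so on. Every pair $k<l$ lies in two paired intervals for exactly one $n$. Let $T_n$ be the corresponding part of the second sum.

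Condition on all rows outside $I_2$. Give the remaining entries in the odd intervals to one party, and those in the even intervals to the other. The parties simulate the algorithm by announcing its state at the end of every interval, which takes at most $2PsK/n$ bits. In real coordinates, $T_n$ is a bilinear form in their inputs. Its norm is $\lesssim\zeta_n$, the largest norm of a submatrix of $\mb W^{(1)}$ indexed by two paired intervals.

Such a submatrix has the form $\mb X_2^H\mb D\mb X_1$, where $\mb X_1,\mb X_2$ are disjoint blocks of $\mb X$ with at most $n$ columns and $\|\mb D\|\leqslant1$. Let the columns of $\mb O$ be an orthonormal basis of the range of $\mb D\mb X_1$. The norm of the submatrix is at most $\|\mb X\|\,\|\mb X_2^H\mb O\|$, and $\mb X_2^H\mb O$ is a standard Gaussian matrix of size at most $n\times n$. A union bound over the pairs and the Cauchy--Schwarz inequality give $E\zeta_n\lesssim\sqrt{N(n+\log N)}$. By \eqref{bilinear},
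\[
\sum_n[T_n]_{s,P}\lesssim\sum_n\sqrt{N(n+\log N)}\sqrt{PsK/n}\lesssim N\sqrt{Ps}\,\log N .
\]
This proves \eqref{cyc2}. \hfill$\square$

\section*{Appendix B\\Proof of Lemma \ref{lem:path}}
Put $\psi(x)=(x,x^2,\dots,x^J)$ and $\Psi(\bth)=\sum_i\psi(\theta_i)=N(\mu_1,\dots,\mu_J)$. Fix distinct points $z_1,\dots,z_J\in(a,b)$, and let $\mb u_0=\sum_j\psi(z_j)$. The map $(x_1,\dots,x_J)\mapsto\sum_j\psi(x_j)$ has a nonzero Vandermonde Jacobian at these points. It therefore has a smooth inverse $\Upsilon$ on a closed ball of radius $\rho>0$ about $\mb u_0$, with values in $(a,b)^J$.

Reserve $hJ$ coordinates, where $h$ is a constant chosen below. For the other $n=N-hJ$ coordinates, put $\mb u_i=\psi(\theta_i')-\psi(\theta_i)$, and let $\bar{\mb u}$ be the mean of these vectors. By Lemma \ref{lem:steinitz}, we can number them so that all partial sums of $\mb u_i-\bar{\mb u}$ are bounded by a constant depending only on $a$, $b$ and $J$. The path has three stages.
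\begin{enumerate}
\item Move the reserved coordinates linearly to $h$ copies of $(z_1,\dots,z_J)$.
\item For $i=1,\dots,n$, move the $i$th unreserved coordinate linearly from $\theta_i$ to $\theta_i'$ during the time interval $[i-1,i]$. At time $t$, these moves have changed $\Psi$ by $t\bar{\mb u}+\mb e(t)$. Here $\mb e(0)=\mb e(n)=\mb 0$, and $\mb e$ and $\dot{\mb e}$ are bounded by a constant $C_1$ that does not depend on $h$. Take $h\geqslant C_1/\rho$, and keep the reserved coordinates at $h$ copies of $\Upsilon(\mb u_0-\mb e(t)/h)$. Then $\Psi$ is affine in $t$ throughout this stage.
\item Move the reserved coordinates linearly to their values in $\bth'$.
\end{enumerate}
This path stays in $[a,b]^N$ and has $\ell_1$-length $O(N)$. The first and third stages contribute $O(1)$ to the variation of $\Psi$. Hence each component $\Psi_p$ has total variation at most $|\Psi_p(\bth)-\Psi_p(\bth')|+O(1)$.

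It remains to make the first moment monotone. Let $\tilde\Psi_1$ equal $\Psi_1(\bth)$ in the first stage and $\Psi_1(\bth')$ in the third, and let it be affine in between. The function $\sigma=(\tilde\Psi_1-\Psi_1)/N$ vanishes at both ends of the path and has total variation $O(1/N)$. Add $\sigma$ to every coordinate. The new path lies in $[a/2,2b]^N$, still has length $O(N)$, and has monotone first moment $\tilde\Psi_1/N$. Its $p$th power sum differs from the old one by $\sum_{l=1}^p\binom pl\sigma^l\Psi_{p-l}$, where $\Psi_0=N$. Each $\Psi_{p-l}$ has supremum and total variation $O(N)$, so this difference has total variation $O(1)$. Dividing by $N$ proves the lemma. \hfill$\square$

\end{document}
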